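# A Short Proof of the Oracle Property of the Adaptive Group LAD-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive group LAD-LASSO selects groups of predictors while resisting outliers in the response. Its main theoretical guarantee is the oracle property. This paper gives a short, self-contained proof in the setting of Lilly and Billor (2018): a fixed number of predictors, an iid design with a positive definite second moment matrix, independent errors with median zero and a density that is continuous and positive at zero, and the usual rates for the tuning parameters. One deterministic chain of two inequalities compares both the estimator and its score with those of a penalized quadratic problem. Root-$n$ consistency, exact group selection and asymptotic normality all follow from this comparison. The probabilistic input is the central limit theorem and one second moment calculation at a fixed point.

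Keywords: **Group LASSO, Least absolute deviation, Oracle property, Monotone subgradient**

## 1 Introduction

A regression analysis has to decide which predictors matter and to estimate their effects. The LASSO (Tibshirani, 1996) does both with one penalized criterion. When predictors come in natural groups, the group LASSO (Yuan and Lin, 2006) keeps or removes each group as a whole. Adaptive versions of these methods (Zou, 2006; Wang and Leng, 2008) have the oracle property of Fan and Li (2001) when suitably tuned. That is, they find the true model with probability tending to one, and they estimate its coefficients asymptotically as well as if it were known.

These methods use squared residuals, so outliers in the response can spoil them. Wang et al. (2007) used the least absolute deviation (LAD) loss instead. Lilly and Billor (2018) carried this over to grouped predictors with the adaptive group LAD-LASSO, and Ciuperca (2019) studied the corresponding estimator for general quantiles.

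The LAD loss makes the theory harder. A limit theorem for the minimizer shows that the irrelevant groups are small, but not that they are exactly zero. Exact zeros depend on the slope of the loss near the estimator, and this slope, the score, is a discontinuous function evaluated at a random point. Earlier proofs therefore locate the estimator first and give a separate argument for the zeros.

The present paper treats the estimator and its score as a single unknown. The subgradients of the loss are monotone, and so are those of the penalty. Each of these facts gives one inequality, and the two inequalities together locate the pair. The proof needs no expansion of the objective function, no convexity lemma, no argmin theorem and no stochastic equicontinuity result.

Section 2 defines the estimator and states the assumptions and theorems. Section 3 explains the method and relates it to earlier work, and Section 4 concludes. Complete proofs are in the Appendix.

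## 2 Adaptive Group LAD-LASSO

Suppose that $p$ predictors are divided into $K$ groups and that

$$y_i=x_i^T\beta+\varepsilon_i=\sum_{k=1}^K x_{ik}^T\beta_k+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The dimension, the groups and the true vector $\beta$ do not change with $n$. A subscript $k$ selects the $k$th group of a vector, and $\|\cdot\|$ is the Euclidean norm. The adaptive group LAD-LASSO estimator $\hat\beta$ is any measurable minimizer of

$$Q(\theta)=\frac12\sum_{i=1}^n|y_i-x_i^T\theta|+n\sum_{k=1}^K\lambda_k\|\theta_k\|. \tag{2}$$

The tuning parameters $\lambda_k\ge0$ may depend on $n$ and on the data. The minimum is attained, because $Q$ is a norm of an affine function of $\theta$. Uniqueness is not required.

### 2.1 Tuning Parameter Selection

Following Wang and Leng (2008), Lilly and Billor take

$$\lambda_k=\lambda/\|\tilde\beta_k\|^{\gamma}, \tag{3}$$

where $\tilde\beta$ is the unpenalized LAD estimator, $\lambda>0$, and $\gamma>0$ is fixed. A group with $\tilde\beta_k=0$ is constrained to be zero. The theorems below do not require this form. Section 5.5 shows that it meets their conditions when

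$$\sqrt n\,\lambda\to_p0\qquad\text{and}\qquad n^{(1+\gamma)/2}\lambda\to_p\infty. \tag{4}$$

### 2.2 Theoretical Properties

Order the groups so that $\beta_k\ne0$ for $k\le k_0$ and $\beta_k=0$ for $k>k_0$. The subscripts $a$ and $b$ select these two sets of groups. Put

$$a_n=\max_{k\le k_0}\lambda_k,\qquad b_n=\min_{k>k_0}\lambda_k,$$

where an empty maximum is $0$ and an empty minimum is $\infty$. Two assumptions are in force throughout:

- The errors are iid with median zero. They have a density $f$ near the origin which is continuous and positive at the origin.
- The $x_i$ are iid and independent of the errors, and $\Sigma=E(x_1x_1^T)$ is finite and positive definite.

These are the assumptions of Lilly and Billor, with the sampling conditions used in their proofs written out. Their predictors are centered, so that $\Sigma=\operatorname{cov}(x_1)$, but centering is not needed here. Let $\Sigma_a=E(x_{1a}x_{1a}^T)$.

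**Theorem 1.** *(Estimation Consistency) If $\sqrt n\,a_n=O_p(1)$, then $\hat\beta-\beta=O_p(n^{-1/2})$.*

This rate needs no condition on the penalties of the zero groups. When those penalties are large, the method also finds the correct groups.

**Theorem 2.** *(Selection Consistency) If $\sqrt n\,a_n=O_p(1)$ and $\sqrt n\,b_n\to_p\infty$, then*

$$P\big(\hat\beta_b=0\ \text{ and }\ \hat\beta_k\neq0\text{ for all }k\le k_0\big)\to1.$$

Lilly and Billor assume $\sqrt n\,a_n\to_p0$ in both statements. That stronger condition is needed only to remove the bias from the limit law.

**Theorem 3.** *(Oracle Property) If $\sqrt n\,a_n\to_p0$ and $\sqrt n\,b_n\to_p\infty$, then the conclusion of Theorem 2 holds, and*

$$\sqrt n(\hat\beta_a-\beta_a)=\frac{\Sigma_a^{-1}}{f(0)\sqrt n}\sum_{i=1}^n x_{ia}\Big\{\frac12-I(\varepsilon_i\le0)\Big\}+o_p(1)\ \to_d\ N\Big(0,\frac{\Sigma_a^{-1}}{4f(0)^2}\Big). \tag{5}$$

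Theorem 3 also applies to the unpenalized LAD fit on the true groups and gives the same expansion. Hence $\hat\beta_a$ differs from that oracle estimator by $o_p(n^{-1/2})$.

These statements correct two misprints in Lilly and Billor (2018). Their Theorem 1 prints $O_p(\sqrt n)$, although the text claims root-$n$ consistency. Their Theorem 3 prints the covariance as $\Sigma_a$, which in their proof is the covariance of the limiting score. It cannot be the covariance of the estimator in general: with one nonzero group and no penalty, doubling the errors doubles $\hat\beta-\beta$ and leaves $\Sigma_a$ unchanged. Minimizing the limiting quadratic in their proof gives the covariance in (5).

## 3 Method of Proof

Let $\hat u=\sqrt n(\hat\beta-\beta)$, and let $\hat g$ be the normalized score in the optimality condition for $\hat\beta$. Let $W_n$ be the normalized score at the true parameter, and put $H=f(0)\Sigma$. The Appendix shows that, when $\sqrt n\,a_n=O_p(1)$,

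$$\hat u=O_p(1)\qquad\text{and}\qquad \hat g=W_n+H\hat u+o_p(1). \tag{6}$$

The first statement is Theorem 1. Together the two make $\hat g$ bounded in probability, whereas selecting a zero group would force $\|\hat g\|\ge\sqrt n\,b_n$. This gives Theorem 2. The coordinates of (6) that belong to the true groups give Theorem 3.

Earlier proofs follow two main routes. Lilly and Billor, like Wang et al. (2007), expand the loss with the identity of Knight (1998) and a truncation argument, and then confine the minimizer to a ball. For the zeros they import a uniform linearization of the score from Koenker and Zhao (1996). For the limit law they import an argmin result from Davis et al. (1992).

The shortest earlier route known to us is that of Zou and Yuan (2008), which Ciuperca (2019) follows for groups; see also Wu and Liu (2009). It expands the loss and appeals to a limit theorem for minimizers of random convex functions, of the kind developed by Pollard (1991), Hjort and Pollard (1993) and Geyer (1994). It then treats the zeros separately. In the present proof, Lemma 1 does the work of both the imported limit theorem and the separate control of the score, and it is proved in a few lines from the triangle inequality.

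Several ingredients come from earlier work. Comparison with a quadratic problem is the method of Hjort and Pollard (1993). Penalized quadratic approximations appear in Wang and Leng (2007), and Bellec and Kuchibhotla (2019) use the one adopted here for smooth losses. The idea that convexity or monotonicity extends information from finitely many points underlies Brown (1985), Ritov (1987), Pollard (1991) and Niemiro (1992). Rewriting monotonicity through sums and differences is due to Minty (1962), and doing so for two operators at once underlies the splitting methods of Lions and Mercier (1979). The step from a bounded score to exact zeros is that of Zou (2006). The contribution here is the comparison in Lemma 1, which we have not found in this form elsewhere, and the resulting proof of all three theorems.

## 4 Conclusions

Under the assumptions of Section 2.2, the oracle property of the adaptive group LAD-LASSO follows from a deterministic comparison and a second moment calculation. The argument covers data-dependent tuning parameters, nonunique minimizers and residuals equal to zero without separate cases. It requires no moments of the errors.

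Lemma 1 uses only convexity, so it is also available for other convex losses and penalties. Like the theorems of Lilly and Billor, the results here concern a fixed number of predictors. They do not address whether a tuning parameter chosen by BIC or cross-validation satisfies (4).

## 5 Appendix

### 5.1 Two Lemmas

For a convex function $L:\mathbb R^p\to\mathbb R$, the notation $g\in\partial L(u)$ means that $L(v)\ge L(u)+g^T(v-u)$ for all $v$. Adding two such inequalities gives *monotonicity*:

$$(g-g')^T(u-u')\ge0\qquad\text{if } g\in\partial L(u),\ g'\in\partial L(u').$$

We also use the standard optimality condition. If $u$ minimizes a sum $L+J$ of two finite convex functions on $\mathbb R^p$, then some $g\in\partial L(u)$ satisfies $-g\in\partial J(u)$ (Rockafellar, 1970, Theorem 23.8).

Write $Q(\beta+u/\sqrt n)=L(u)+J(u)$, where

$$L(u)=\frac12\sum_{i=1}^n\Big|\frac{x_i^Tu}{\sqrt n}-\varepsilon_i\Big|,\qquad J(u)=\sum_{k=1}^K\sqrt n\,\lambda_k\|\sqrt n\,\beta_k+u_k\|.$$

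Since $\hat u=\sqrt n(\hat\beta-\beta)$ minimizes $L+J$, there is a $\hat g\in\partial L(\hat u)$ with $-\hat g\in\partial J(\hat u)$. Subgradients of the Euclidean norm have length at most one, and exactly one away from the origin. Thus

$$\|\hat g_k\|\le\sqrt n\,\lambda_k,\qquad\text{with equality if }\hat\beta_k\ne0. \tag{7}$$

With $H=f(0)\Sigma$, define

$$G_n(v)=\frac1{\sqrt n}\sum_{i=1}^n x_i\Big\{I\Big(\varepsilon_i\le\frac{x_i^Tv}{\sqrt n}\Big)-\frac12\Big\},\qquad W_n=G_n(0),\qquad r_n(v)=G_n(v)-W_n-Hv.$$

Then $G_n(v)\in\partial L(v)$ for every $v$, because $I(t\ge0)-\frac12$ is a subgradient of $|t|/2$. The central limit theorem gives $W_n\to_dN(0,\Sigma/4)$.

Finally, let $u^*$ be the unique minimizer of the penalized quadratic $W_n^Tu+\frac12u^THu+J(u)$, and put $g^*=W_n+Hu^*$. The optimality condition gives $-g^*\in\partial J(u^*)$.

The first lemma compares $(\hat u,\hat g)$ with $(u^*,g^*)$. It holds for every data set and every choice of $\hat g$. For a positive definite matrix $A$, write $\|u\|_A=\|A^{1/2}u\|$.

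**Lemma 1.** *(Comparison) Let $\delta>0$. Suppose that for each $t$ with $\|t-u^*\|_H\le\delta$ there is a $v$ with $\|v-t\|_H+\|r_n(v)\|_{H^{-1}}<\delta$. Then*

$$\|\hat u-u^*\|_H^2+\|\hat g-g^*\|_{H^{-1}}^2<4\delta^2.$$

*Proof.* Multiply the points $\hat u,u^*,t,v$ by $H^{1/2}$ and the slopes $\hat g,g^*,W_n,G_n(v),r_n(v)$ by $H^{-1/2}$. Inner products between points and slopes are unchanged, so we may assume that $H$ is the identity. Put

$$d=\hat u-u^*,\qquad z=\hat g-g^*,\qquad s=d+z.$$

Monotonicity for $J$ gives $d^Tz\le0$, so $\|s\|\le\|d-z\|$. Monotonicity for $L$ says that, for every $v$, the vectors

$$\hat u-v=d-(v-u^*)\qquad\text{and}\qquad \hat g-G_n(v)=z-(v-u^*)-r_n(v)$$

have a nonnegative inner product. Their difference $d-z+r_n(v)$ is therefore no longer than their sum $s-2(v-u^*)-r_n(v)$. Hence, for every $v$,

$$\|s\|\ \le\ \|d-z\|\ \le\ \|s-2(v-u^*)\|+2\|r_n(v)\|. \tag{8}$$

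Let $q$ be the point nearest to $s$ in the closed ball of radius $2\delta$ about the origin. Take the $v$ that the hypothesis supplies for $t=u^*+q/2$. The right side of (8) is then at most

$$\|s-q\|+2\|v-t\|+2\|r_n(v)\|<\|s-q\|+2\delta=\max(\|s\|,2\delta).$$

Thus $\|s\|\le\|d-z\|<\max(\|s\|,2\delta)$, which forces the maximum to equal $2\delta$. Since $d^Tz\le0$, it follows that $\|d\|^2+\|z\|^2\le\|d-z\|^2<4\delta^2$. $\square$

**Lemma 2.** *(Score at a Fixed Point) For each nonrandom $v\in\mathbb R^p$, $r_n(v)\to_p0$.*

*Proof.* Let $F$ be the distribution function of the errors, and put $\phi_n(x)=F(x^Tv/\sqrt n)-F(0)$. We have

$$G_n(v)-W_n=\frac1{\sqrt n}\sum_{i=1}^nx_iD_i,\qquad D_i=I(\varepsilon_i\le x_i^Tv/\sqrt n)-I(\varepsilon_i\le0).$$

The summands are iid, with $E(D_i\mid x_i)=\phi_n(x_i)$ and $E(D_i^2\mid x_i)=|\phi_n(x_i)|$. Splitting into squared bias and variance gives

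$$E\|r_n(v)\|^2\le\big\|E\{\sqrt n\,\phi_n(x_1)\,x_1\}-Hv\big\|^2+E\{\|x_1\|^2|\phi_n(x_1)|\}.$$

Since $F'(0)=f(0)$, we have $\sqrt n\,\phi_n(x)\to f(0)x^Tv$ and $\phi_n(x)\to0$ for every $x$. Since $F$ is also bounded, there is a constant $C$ with $|F(t)-F(0)|\le C|t|$ for all real $t$. Both integrands are therefore bounded in norm by the integrable variable $C\|v\|\,\|x_1\|^2$. By dominated convergence, both terms tend to zero. $\square$

### 5.2 Proof of Theorem 1

We first bound $u^*$. From $-g^*\in\partial J(u^*)$ and the triangle inequality,

$$(W_n+Hu^*)^Tu^*\le J(0)-J(u^*)\le K\sqrt n\,a_n\|u^*\|,$$

because the zero groups contribute nonpositive terms to $J(0)-J(u^*)$. If $h>0$ is the smallest eigenvalue of $H$, this gives

$$h\|u^*\|\le\|W_n\|+K\sqrt n\,a_n=O_p(1).$$

Now fix $\delta,M>0$. Choose a finite nonrandom set $V$ such that every $t$ with $\|t\|_H\le M+\delta$ satisfies $\|v-t\|_H\le\delta/2$ for some $v\in V$. The hypothesis of Lemma 1 holds whenever

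$$\|u^*\|_H\le M\qquad\text{and}\qquad\max_{v\in V}\|r_n(v)\|_{H^{-1}}<\delta/2.$$

By Lemma 2, the second condition holds with probability tending to one. So the hypothesis of Lemma 1 fails with limiting probability at most $\limsup_nP(\|u^*\|_H>M)$, which tends to zero as $M\to\infty$. Since $\delta$ is arbitrary,

$$\hat u=u^*+o_p(1)\qquad\text{and}\qquad\hat g=W_n+Hu^*+o_p(1).$$

This proves (6), and in particular Theorem 1. $\square$

### 5.3 Proof of Theorem 2

By (6), $\hat g=O_p(1)$. By (7), $\hat\beta_b\ne0$ implies $\|\hat g\|\ge\sqrt n\,b_n$. Since $\sqrt n\,b_n\to_p\infty$, it follows that $P(\hat\beta_b\neq0)\to0$. For $k\le k_0$, Theorem 1 gives $\hat\beta_k\to_p\beta_k\ne0$. $\square$

### 5.4 Proof of Theorem 3

By (7), $\|\hat g_a\|\le K\sqrt n\,a_n=o_p(1)$. By Theorem 2, $\hat u_b=0$ with probability tending to one. The $a$ coordinates of (6) therefore read

$$W_{n,a}+f(0)\Sigma_a\hat u_a=o_p(1).$$

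Solving for $\hat u_a$ gives the expansion in (5). The limit law follows from $W_{n,a}\to_dN(0,\Sigma_a/4)$. $\square$

### 5.5 The Adaptive Weights

It remains to verify the claim in Section 2.1. If $\tilde\beta_k=0$, the constraint $\theta_k=0$ may be replaced by the finite weight $\lambda_k=1+n^{-1}\sum_i\|x_{ik}\|$ without changing the minimizers. Indeed, with this weight, setting a nonzero $\theta_k$ to zero lowers the penalty by more than it can raise the loss.

Theorem 1 with no penalty gives $\sqrt n(\tilde\beta-\beta)=O_p(1)$. For $k\le k_0$, we have $\|\tilde\beta_k\|\to_p\|\beta_k\|>0$, so (4) gives $\sqrt n\,\lambda_k\to_p0$. For $k>k_0$, either $\tilde\beta_k=0$ and $\sqrt n\,\lambda_k\ge\sqrt n$, or

$$\sqrt n\,\lambda_k=\frac{n^{(1+\gamma)/2}\lambda}{\|\sqrt n\,\tilde\beta_k\|^{\gamma}}.$$

The denominator is $O_p(1)$, so (4) gives $\sqrt n\,\lambda_k\to_p\infty$. Hence all three theorems apply to the weights (3) under (4). $\square$
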